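# Hidden endogenous contexts identify causal models with confounding and feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Many causal mechanisms change when the system crosses a threshold, as when water freezes or soil dries out. Causal discovery has treated such endogenous contexts as an obstacle. We show that they are a source of identification. In our models the context is unobserved and its thresholds are unknown. The noises have an unknown smooth joint density, so every pair of variables may be confounded. Feedback loops may pass through the context.

We prove that one observational distribution determines the contexts and the counterfactual effect of changing them. Suppose that, in addition, each variable downstream of the context has a suitable switch of its own, and that no cycle is present in every context. Then the distribution also determines the directed graph among these variables in every context, and the effects of all interventions on them. For broad classes of piecewise analytic mechanisms, these results hold for a generic noise density. For continuous piecewise linear mechanisms, they hold for every density that is not constant on a line segment, and we obtain a necessary and sufficient condition for identifying the whole model. For shallow ReLU mechanisms, an estimator that seeks the smoothest residuals attains the parametric rate up to logarithmic factors and tolerates noisy thresholds.

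## 1 Introduction

Evaporation depends on soil moisture when the soil is dry, but not when it is wet. Evaporation in turn dries the soil. The variable that selects the causal mechanism is therefore part of the system, and lies on a feedback loop.

Günther et al. [1] use this example to motivate causal discovery with endogenous context variables. They define context-specific graphs from the structural causal model (SCM) and prove that an adapted PC algorithm recovers their skeletons. Their theorem needs an observed and well-chosen context variable, no hidden confounders, no cycle through the context, and no minimal union cycle longer than two. They ask what makes a context variable a good choice, and they leave confounding, orientation and thresholded contexts to future work.

Better independence tests cannot remove these restrictions. If a hidden variable confounds all pairs, there may be no independence to find. If the context is also hidden, there is nothing to condition on.

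We use a different signal. Confounding with a smooth density can produce any smooth dependence, but it cannot produce a jump or a kink. A switching mechanism can. The true equations remove these singularities, because they map the data back to the noise. We show that essentially no other equations do.

Our contributions are as follows.

1. We prove that a generic density has no symmetry, even to infinite order at a single point, within a large class of causal transformations (Theorem 1).
2. We deduce that hidden contexts and their counterfactual effects are identifiable. For continuous piecewise linear models, an explicit mild condition replaces genericity (Theorem 2).
3. We identify directed context-specific graphs and causal effects under confounding and feedback, and show that a switch is necessary for identifying a variable's effect (Theorem 3 and Corollary 4.1).
4. We give an estimator with error $O(N^{-1/2}\log^{7/2}N)$ from $N$ samples (Theorem 4).

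## 2 Related work

Joint Causal Inference [3] treats observed contexts as additional variables. Rabel et al. [2] extend the Markov property of [1] to cases in which the different context-specific graphs disagree. Lee [4] describes the errors that standard methods make when contexts are endogenous. Hidden contexts have been studied using temporal or spatial structure [5, 6], and as exogenous mixture labels [7, 8]. Directed graphs can be identified from labeled environments for linear models with cycles and confounding [9], and for acyclic nonlinear models with independent Gaussian noise [10]. Zou et al. [11] handle confounding through observed auxiliary variables and heteroscedasticity. We use no labels, auxiliary variables or time order.

The idea that a threshold is a natural experiment comes from regression discontinuity and regression kink designs [12, 13]. There the treatment and the threshold are given, and one local effect is identified. Mavroeidis [14] uses a known bound on the interest rate for identification in a vector autoregression.

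Two results are especially close to ours. Duffy and Mavroeidis [15] identify vector autoregressions with endogenous regime switching from time series, up to an orthogonal matrix. Kivva et al. [16] identify piecewise affine transformations of Gaussian mixtures up to an affine map. Part (ii) of Theorem 2 reaches the latter conclusion for homeomorphisms and nonparametric densities. Part (i) treats nonlinear pieces and jumps. Theorem 3 then resolves the remaining mixing of the equations, which is what causal conclusions require. Discontinuities of a density have also been used to identify quantized latent factors [17].

Several ingredients are borrowed. Scalar monotone noise is standard in counterfactual identification [20]. The use of a crossing point follows [18, 19], and the ambiguity of reversing a cycle is known from [21]. The proof of Theorem 1 combines the count of Taylor coefficients behind Hilbert's thirteenth problem [22] with a transversality argument. Its conclusion resembles the absence of local isometries for generic Riemannian metrics [23].

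## 3 Formal description

**Preliminaries.** There are $n\ge2$ real system variables. Smooth means $C^\infty$, and analytic means real analytic. A function is *flat* at a point if it vanishes there with all its derivatives. For a diffeomorphism $\Psi$ and a density $q$, write
$$\Psi^*q=(q\circ\Psi)\,|\det D\Psi|.$$

### 3.1 SCMs with hidden contexts and their graphs

**Definition 3.1.** A **switching model** $M$ has equations
$$X_i=f_{i,R}(X_{-i},\eta_i)\quad(i=1,\dots,n),\qquad R=r\ \text{ if } X\in\Omega_r,$$
subject to four conditions.

- **(M1)** The regions $\Omega_r$ are finitely many disjoint nonempty open sets that cover $\mathbb R^n$ up to a null set. Each is the interior of its closure.
- **(M2)** Each $f_{i,r}$ is analytic. As a function of $\eta_i$, it has positive derivative and is onto $\mathbb R$. Write $\eta_i=F_{i,r}(x)$ for the equation solved for its noise. The maps $F_r=(F_{1,r},\dots,F_{n,r})$ are distinct diffeomorphisms of $\mathbb R^n$ with a common orientation.
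- **(M3)** The vector $\eta$ has a smooth positive density $q$.
- **(M4)** For almost every $\eta$, the equations have exactly one solution.

Only $X$ is observed. Two models are **equivalent** if they give $X$ the same distribution. We put primes on the objects of a second model $M'$.

The noises need not be independent. By (M4), the sets $F_r(\Omega_r)$ partition $\mathbb R^n$ up to a null set, and $X$ has density
$$p=F_r^*q\quad\text{on }\Omega_r.\tag{1}$$

The **context-specific graph** $G_r$ has the edge $j\to i$ if $f_{i,r}$ depends on $x_j$. It may contain cycles. If it is acyclic, then $F_r$ is automatically an orientation-preserving diffeomorphism. By analyticity, $G_r$ equals the descriptive, physical and counterfactual graphs of [1] on the system variables.

Let $W$ consist of the variables whose mechanism depends on $R$, together with their descendants in $\bigcup_rG_r$. We call these variables **downstream**. The remaining variables form the set $U$. Their equations $F_U$ depend on $x_U$ alone.

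A unit observed at $x\in\Omega_r$ would have been at $F_s^{-1}F_r(x)$ under $\mathrm{do}(R=s)$. The **response curves** of $X_i$ in context $r$ are the level sets of $(F_{k,r})_{k\ne i}$. Each contains the states that one unit reaches under interventions on $X_i$ while the context is held at $r$.

**Definition 3.2.** A **piecewise linear (PL) model** has equations $X_i=f_i(X_{-i})+\eta_i$. Each $f_i$ is continuous and affine on finitely many polyhedra covering its domain, the map $F=\mathrm{id}-f$ is bijective, and (M3) holds.

A PL model is a switching model whose contexts are the distinct affine pieces of $F$. Its mechanisms may be ReLU networks of any depth. A **constant cycle** is a directed cycle in which each edge has the same coefficient in all contexts.

### 3.2 Two problems of discovery with hidden contexts

**Absorption.** If $p$ is smooth and positive, it is generated by the model with no edges and $q=p$. This happens, for example, when a hidden context is drawn independently of the noise. Without restrictions on confounding, such a context cannot be recovered. Our results depend on the context being set by the state of the system.

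**Symmetry.** A switch can leave no trace. Let $n=3$ and let $q$ be standard Gaussian. Take $F_0=\mathrm{id}$ on $\{x_3<0\}$, and let $F_1$ rotate $(x_1,x_2)$ by $45^\circ$ on $\{x_3>0\}$. Then $p=q$. We must exclude such symmetries. Since $q$ is only smooth, we must also exclude those that hold merely to infinite order at a boundary point.

### 3.3 Assumptions

**Function classes.** Every smooth positive density is preserved by many diffeomorphisms, so the mechanisms need some restriction. A weak one suffices.

**Definition 3.3.** The **thin** functions form the smallest family of analytic functions $\mathbb R^n\to\mathbb R$ that contains the coordinates and is closed under:

- sums and products;
- forming $h(g_1,\dots,g_{n-1})$, for any analytic $h$ on an open subset of $\mathbb R^{n-1}$ containing the range of $(g_1,\dots,g_{n-1})$;
- composition $g(g_1,\dots,g_n)$;
- taking a component of the inverse of a diffeomorphism $(g_1,\dots,g_n)$.

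Every analytic mechanism with at most $n-2$ parents is thin. So are analytic additive-noise, location-scale and post-nonlinear mechanisms with any number of parents, and neural networks with analytic activations. If $f_{i,r}$ is thin, so is $F_{i,r}$.

Let $\mathcal G_{\rm thin}$ be the group of diffeomorphisms with thin components. Let $\mathcal G_{\rm alg}$ be the group of analytic diffeomorphisms with algebraic components, which covers polynomial and rational mechanisms. Below, $\mathcal G$ is either group. A **$\mathcal G$-model** has all $F_r\in\mathcal G$.

**Definition 3.4.** A density $q$ is **$\mathcal G$-rigid** if the identity is the only $\Psi\in\mathcal G$ for which $\Psi^*q-q$ is flat at some point.

**Assumptions on the switches.** The following conditions are needed for graphs and effects, but not for recovering the contexts.

Two contexts are **neighbors** if some point lies in the closures of their two regions and of no other. A model is **modular** if neighbors differ in exactly one mechanism. This says that different mechanisms do not share a threshold.

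A variable $X_i$ has a **crossing switch** if, for some neighbors $r,s$, the functions $F_{i,r}$ and $F_{i,s}$ are different but agree at some point. Every continuous switch is crossing, including $Y=\max(T,T_0)+\eta_Y$ from [1]. So is the discontinuous switch $Y=\mathbb 1(R)g(X)+\eta_Y$ from [1], provided $g$ has a zero.

## 4 Causal discovery with hidden endogenous contexts

### 4.1 Method

Methods for additive-noise models usually search for equations with independent residuals. We search for equations with smooth residuals. We give a finite-sample procedure for PL models with mechanisms
$$f_i(x)=\sum_{j\ne i}B_{ij}x_j+\sum_{k:\,i(k)=i}c_k\,|\ell_k(x)|.\tag{2}$$
Here $c_k=\pm1$, and each $\ell_k$ is a nonconstant affine function that does not involve $x_{i(k)}$. The hyperplanes $\{\ell_k=0\}$ are distinct, so the model is modular. These mechanisms are one-hidden-layer ReLU networks with a skip connection.

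We require variables without a threshold to have no parents. They then form the set $U$. We absorb intercepts and linear terms in $x_U$ into the noise, so the rows and columns of $B$ indexed by $U$ vanish.

Write $\theta=(B,(\ell_k)_k)$. The candidate set $\Theta$ is a finite union of compact sets of such parameters, with every $F_\theta=\mathrm{id}-f_\theta$ bijective. The number of thresholds, their assignment $i(k)$ and their signs $c_k$ may differ between these sets.

> **Algorithm 1: Smoothest residuals**
>
> **Input:** samples $X^{(1)},\dots,X^{(N)}$, the set $\Theta$, and constants $A,\gamma>0$.
>
> 1. For $\theta\in\Theta$, put $\varphi_{N,\theta}(\xi)=\frac1N\sum_t\exp\big(\mathrm i\,\xi\cdot F_\theta(X^{(t)})\big)$.
> 2. Score $\theta$ by
> $$S_N(\theta)=\sup_{\xi\in\mathbb R^n}\frac{\big(|\varphi_{N,\theta}(\xi)|-Ae^{-\gamma|\xi|}\big)_+}{1+|\xi|}.$$
> 3. Return a minimizer $\hat\theta$. In each fitted context, draw $j\to i$ if the corresponding slope exceeds $N^{-1/4}$ in absolute value.

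### 4.2 Theoretical results

**Rigidity.** *The symmetry problem is exceptional.* We give the smooth positive densities the topology of $L^1$ convergence together with locally uniform convergence of all derivatives. This space is completely metrizable. Let $\phi_\mu$ be the density of $\mathcal N(\mu,I)$.

**Theorem 1.**

(a) *The $\mathcal G_{\rm thin}$-rigid densities contain a dense $G_\delta$ set. Moreover, let $q_0\ge0$ be smooth and integrable. Let $(\lambda_\mu)_{\mu\in\mathbb N_0^n}$ be independent positive random variables that have Lebesgue densities and an almost surely finite sum. Then the density proportional to $q_0+\sum_\mu\lambda_\mu\phi_\mu$ is almost surely $\mathcal G_{\rm thin}$-rigid.*

(b) *A finite mixture $\sum_j\lambda_j\phi_{\mu_j}$ is $\mathcal G_{\rm alg}$-rigid if its weights are positive and distinct, and its centers are distinct and affinely span $\mathbb R^n$.*

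The exceptional set in (a) does not depend on the mechanisms. Part (b) includes confounders with only $n+1$ states, and some densities with independent coordinates.

The proof is in Appendix A. To order $m$, a symmetry imposes a number of equations that grows like $m^n$. A thin map of bounded construction depth has only $O(m^{n-1})$ free Taylor coefficients with which to satisfy them.

**Recovering the contexts.** *The data determine the context variable.*

**Theorem 2.** *Let $M$ and $M'$ be equivalent. Assume that either*

(i) *both are $\mathcal G$-models and $q$ is $\mathcal G$-rigid, or*

(ii) *both are PL models and $q$ is not constant on any line segment.*

*Then the models have the same number of contexts. After relabeling, there is one analytic diffeomorphism $\Phi$, affine in case (ii), such that*
$$\Omega'_r=\Omega_r,\qquad F'_r=\Phi\circ F_r\quad\text{for all }r,\qquad q=\Phi^*q'.\tag{3}$$
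*In particular, the models have the same counterfactual maps $F_s^{-1}F_r$ and the same distributions $P(X\mid\mathrm{do}(R=r))$.*

Nothing beyond (M3) is assumed of the competing density $q'$. The condition on $q$ in (ii) holds for every analytic density that vanishes at infinity, including all nondegenerate Gaussians.

The proof is in Appendix B. The map from one model's noise to the other's is piecewise analytic. Where two pieces meet, smoothness of $q'$ turns their discrepancy into a symmetry of $q$.

**Recovering graphs and effects.** *A switch reveals the effect of the variable whose mechanism it changes.*

**Theorem 3.** *In the setting of Theorem 2, let $M$ and $M'$ be modular.*

(a) *If $X_i$ has a crossing switch in $M$, then its response curves are those of the variable that $M'$ switches at the same boundary.*

(b) *Suppose every variable in $W$ has a crossing switch, and no directed cycle within $W$ is common to all $G_r$. Then*
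$$F'_{i,r}=\Phi_i(F_{i,r},F_U)\qquad\text{for all }i\in W\text{ and all }r,$$
*with $\Phi_i$ strictly increasing in its first argument. For every $r$, the directed graphs $G_r$ and $G'_r$ coincide on $W$, and neither has an edge from $W$ to $U$. Under every hard intervention on variables in $W$, on $R$, or on both, corresponding units have the same solutions in the two models, apart from solutions on region boundaries.*

*In case (ii), it suffices to exclude constant cycles within $W$. In that case $f'_i-f_i$ is an affine function of $x_U$ for each $i\in W$.*

(c) *Suppose the mechanism of $X_j$ does not depend on the context. In case (i), suppose also that some other variable is not a parent of $X_j$. Then some equivalent modular model of the same class gives $X_j$ different response curves.*

**Corollary 4.1.** *Let $M$ be a modular PL model whose noise density is not constant on any segment. Up to intercepts, $M$ is the only modular PL model with its distribution if and only if no mechanism is affine and there is no constant cycle.*

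The proofs are in Appendix C. They use no faithfulness or sparsity assumption.

**Estimation.** *Identification is stable.* Write $\hat q(\xi)=\int q(\eta)e^{\mathrm i\xi\cdot\eta}d\eta$.

**Theorem 4.** *Let $\theta^*\in\Theta$ have no constant cycle, and let its noise density satisfy*
$$|\hat q(\xi)|\le Ae^{-\gamma|\xi|},\qquad q(\eta)=O(|\eta|^{-n-3}).\tag{4}$$
*There are constants $C,\delta_0>0$, depending on the model and on $\Theta,A,\gamma$, with the following property. Draw $N\ge2$ independent samples from any distribution within 1-Wasserstein distance $\omega$ of the model's distribution. Suppose that*
$$\delta:=\sqrt{\log N/N}+\omega\le\delta_0.$$
*Then, with probability at least $1-C/N$, the estimate $\hat\theta$ has the correct number of thresholds in every equation and the correct signs $c_k$. After reordering the $\ell_k$ and replacing some by $-\ell_k$,*
$$|\hat\theta-\theta^*|\le C\,\delta\log^3(1/\delta).$$

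The proof is in Appendix D. For $\omega=0$, it follows that Algorithm 1 recovers every $G_r$ on $W$ with probability tending to one.

Condition (4) holds, for suitable $A$ and $\gamma$, whenever $\eta=H+Z$. Here $Z$ is a nondegenerate Gaussian vector, and $H$ is any confounding vector that is independent of $Z$ and has $n+3$ finite moments.

**Remark 4.1 (noisy thresholds).** The context equations in [1] contain noise. To model this, replace $|\ell_k(x)|$ by $\operatorname{sgn}(\ell_k(x)+\tau\zeta_k)\,\ell_k(x)$, where the $\zeta_k$ are integrable and may depend on $\eta$. This changes the term by at most $2\tau|\zeta_k|$. Since $F^{-1}$ is Lipschitz, any solution of the modified equations has $\omega=O(\tau)$. The additional estimation error is therefore $O(\tau\log^3(1/\tau))$.

## 5 The soil moisture example

Let $x_1$ be precipitation, $x_2$ soil moisture and $x_3$ latent heat flux. For $a,b,c>0$, consider
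$$X_1=\eta_1,\qquad X_2=a\min(X_1,t_1)-bX_3+\eta_2,\qquad X_3=c\min(X_2,t_2)+\eta_3.$$
Rain above $t_1$ runs off, and evaporation is limited by moisture below $t_2$. The graph is that of Figure 1 in [1], including the loop through the context in dry soil.

The equations are uniquely solvable because $x_2+bc\min(x_2,t_2)$ is an increasing bijection. The model is modular, with $W=\{2,3\}$ and no constant cycle. For any noise density as in Theorem 2(ii), Theorem 3 identifies both thresholds and both downstream equations, up to affine terms in $x_1$.

Here the parameters can be read directly from (1). At $x_2=t_2$, the density on the dry side is $1+bc$ times the density on the wet side. As $x_1$ increases through $t_1$, the derivative $\partial_1p$ jumps by
$$a\,\partial_2p\quad\text{in wet soil},\qquad\frac{a}{1+bc}\,(\partial_2p+c\,\partial_3p)\quad\text{in dry soil}.$$
None of these relations involves $q$.

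## 6 Discussion and conclusion

Endogenous thresholds carry information that independence tests do not use. Under the assumptions above, they reveal the context variable, orient edges, and separate causation from confounding, even inside feedback loops. For these models, Theorem 2 also answers the question in [1] of how to choose the context. The distribution determines a context variable whose descriptive and physical graphs agree.

**Limitations.** Our assumptions are not weaker than those of [1] in every respect. We need scalar monotone noise and contexts determined by the state. Smoothness of the noise density is a substantive assumption, as it is in a discontinuity design. We use analyticity or linearity to extrapolate away from the thresholds. Modularity excludes a single threshold that changes several mechanisms, although Theorem 2 still applies in that case. The rate covers only the class (2), and we do not track how its constants depend on $n$. Algorithm 1 involves a nonconvex optimization, and we report no experiments.

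**Future work.** The main open questions are efficient computation, rates for nonlinear pieces, and graph recovery when thresholds are shared.

## A Rigid densities

We use the following standard facts about semialgebraic sets [24]. Each is a finite union of smooth submanifolds. Its closure is semialgebraic and has the same dimension. Its image under a semialgebraic map is semialgebraic and has no larger dimension. Its dimension is at most that of the image plus the largest dimension of a fiber.

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ in $n$ variables, with products truncated at degree $m$. Its dimension is $d_m=\binom{m+n}{n}$. The *jet* $j^mg(a)\in\mathcal P_m$ is the Taylor polynomial of $x\mapsto g(a+x)$. The *depth* of a thin function is the least number of rounds of the operations in Definition 3.3 that produces it.

**Lemma A.1.** *For every $c$ there is a constant $C_c$ with the following property. For each $m\ge1$, the $m$-jets of all thin functions of depth at most $c$, at all points, lie in one semialgebraic set of dimension at most $C_cm^{n-1}$.*

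*Proof.* The jets of the coordinate functions form $n$ lines. We proceed by induction on $c$. In each operation, the output jet is a rational function of at most $n+1$ input jets and of some additional numbers. For substitution into $h$, these are the Taylor coefficients of $h$, of which there are at most $(2m)^{n-1}$. For inversion, they are the $n$ coordinates of the preimage point. Taking images and a finite union proves the claim with $C_{c+1}=(n+1)C_c+2^{n-1}+n$. ∎

Let $\psi$ be a polynomial map with invertible linear part, and put $\bar\psi=\psi-\psi(0)$. Define a linear operator on $\mathcal P_m$ by
$$P_\psi h=\operatorname{sgn}(\det D\psi(0))\,\det D\psi\cdot(h\circ\bar\psi).$$
If $\psi=j^{m+1}\Psi(a)$, then
$$j^m(\Psi^*q)(a)=P_\psi\,j^mq(\Psi(a)).\tag{5}$$

**Lemma A.2.** *If $\bar\psi-\mathrm{id}$ has a nonzero term of degree at most $k\le m$, then $P_\psi-I$ has rank at least $d_{m-k}/2$.*

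*Proof.* Let $\rho$ be the rank and $K$ the kernel, so $\dim K=d_m-\rho$. Choose $i$ such that $g=\bar\psi_i-x_i$ has a nonzero term of degree at most $k$. For $h\in K$,
$$(P_\psi-I)(x_ih)=\bar\psi_iP_\psi h-x_ih=gh.$$
Thus $gK$ lies in the image. Multiplication by $g$ is injective on polynomials of degree at most $m-k$, as their lowest-order terms show. Its kernel in $\mathcal P_m$ therefore has dimension at most $d_m-d_{m-k}$. Hence
$$\rho\ge\dim(gK)\ge(d_m-\rho)-(d_m-d_{m-k})=d_{m-k}-\rho.\qquad∎$$

**Lemma A.3.** *There are countably many pairs $(m,Z)$, where $Z\subset\mathcal P_m^2$ is a closed semialgebraic cone of codimension greater than $2n$, with the following property. If $q$ is not $\mathcal G_{\rm thin}$-rigid, then*
$$(j^mq(a),j^mq(b))\in Z$$
*for one of these pairs and some $a\ne b$.*

*Proof.* Fix $c$. By Lemma A.1, the $(m+1)$-jets of diffeomorphisms with components of depth at most $c$ lie in a semialgebraic set $Y_m$ of dimension at most $Cm^{n-1}$. We may assume that all elements of $Y_m$ have invertible linear part.

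Let $Z_0$ be the closure of $\{(P_\psi h,h):\psi\in Y_m,\ h\in\mathcal P_m\}$. Its codimension is at least $d_m-Cm^{n-1}$.

For $k\ge1$, let $Z_k$ be the closure of the set of pairs $(h,h')$ such that $P_\psi h=h$ for some $\psi\in Y_m$ satisfying the hypothesis of Lemma A.2. Its codimension is at least $d_{m-k}/2-Cm^{n-1}$.

Both bounds tend to infinity with $m$. For each $(c,k)$, fix an $m$ for which the bound exceeds $2n$.

Now let $\Psi\ne\mathrm{id}$ have components of depth at most $c$, and let $\Psi^*q-q$ be flat at $a$. If $b=\Psi(a)\ne a$, then (5) puts the pair of jets in $Z_0$. If $\Psi(a)=a$, then by analyticity $\Psi-\mathrm{id}$ has a nonzero Taylor term at $a$, of some degree $k\ge1$. The pair of jets then lies in $Z_k$ for any $b\ne a$. ∎

**Proof of Theorem 1(a).** Fix $(m,Z)$ from Lemma A.3, and let $E=\{0,\dots,2m+1\}^n$.

We first show that for any $a\ne b$, the pairs $(j^m\phi_\mu(a),j^m\phi_\mu(b))$ with $\mu\in E$ span $\mathcal P_m^2$. In the coordinates $z_i=e^{x_i}$, the ratio $\phi_\mu/\phi_0$ is a positive multiple of the monomial $z^\mu$. So it suffices to realize any two jets at distinct points by a polynomial of degree at most $2m+1$. Take an affine function $L$ that vanishes at the second point but not at the first. The products $L^{m+1}Q$ with $\deg Q\le m$ have zero jet at the second point and arbitrary jet at the first. Exchanging the points proves the claim.

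Put $q_\lambda=q_0+\sum_\mu\lambda_\mu\phi_\mu$. This function is smooth, because each derivative of $\phi_\mu$ is bounded uniformly in $\mu$. Condition on the weights outside $E$. By the spanning property,
$$(\lambda_E,a,b)\longmapsto(j^mq_\lambda(a),j^mq_\lambda(b))$$
is a submersion on $(0,\infty)^E\times\{a\ne b\}$. The preimage of $Z$ is thus a finite union of submanifolds of dimension less than $|E|$. Its projection to $(0,\infty)^E$ is a null set. So, almost surely, no pair of jets of $q_\lambda$ at distinct points lies in $Z$. Normalization does not affect this, since $Z$ is a cone. A countable union over $(m,Z)$ proves the almost sure statement.

Finally, fix $(m,Z)$ and a compact subset of $\{a\ne b\}$. The densities whose jets avoid $Z$ on this compact set form an open set. That set is dense: apply the almost sure statement to any density $q_0$, with the weights scaled toward zero. Intersecting over all $(m,Z)$ and a compact exhaustion gives a dense $G_\delta$ set of rigid densities. ∎

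**Proof of Theorem 1(b).** We use a classical fact. If algebraic functions $g_j$ have pairwise nonconstant differences, then the $e^{g_j}$ are linearly independent over the algebraic functions. To see this locally, divide a shortest relation by its first term and differentiate. The resulting shorter relations must be trivial. Some $e^{g_j-g_1}$ is then algebraic, which is impossible for nonconstant algebraic $g_j-g_1$.

Let $\Psi\in\mathcal G_{\rm alg}$, with $\Psi^*q-q$ flat at a point. By analyticity,
$$\sum_j\lambda_j\Psi^*\phi_{\mu_j}=\sum_j\lambda_j\phi_{\mu_j}.$$
Each term is an algebraic function times the exponential of an algebraic function. On each side, the exponents have pairwise nonconstant differences. So the terms match in pairs: $\lambda_j\Psi^*\phi_{\mu_j}=\lambda_{\pi(j)}\phi_{\mu_{\pi(j)}}$ for a permutation $\pi$.

Integration gives $\lambda_j=\lambda_{\pi(j)}$, so $\pi$ is the identity. Dividing the $j$th equation by the first gives $(\mu_j-\mu_1)\cdot(\Psi(x)-x)=0$ for all $j$ and $x$. Hence $\Psi=\mathrm{id}$. ∎

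## B Proof of Theorem 2

**Case (i).** For each pair $c=(r,r')$ with $\Omega_r\cap\Omega'_{r'}\ne\emptyset$, put
$$\Gamma_c=F_r\circ(F'_{r'})^{-1}\in\mathcal G,\qquad V_c=F'_{r'}(\Omega_r\cap\Omega'_{r'}).$$
By (1) and continuity, $q'=\Gamma_c^*q$ on the open set $V_c$. Both sides are smooth on $\mathbb R^n$, so their difference is flat at every point of $\overline{V_c}$. By (M1) and (M4), the finitely many sets $V_c$ cover $\mathbb R^n$ up to a null set. Their closures therefore cover $\mathbb R^n$.

Let $z\in\overline{V_c}\cap\overline{V_d}$. Then $\Gamma_d^*q-\Gamma_c^*q$ is flat at $z$. Pulling back by $\Gamma_c^{-1}$ shows that $(\Gamma_d\Gamma_c^{-1})^*q-q$ is flat at $\Gamma_c(z)$. Rigidity gives $\Gamma_d=\Gamma_c$. Since $\mathbb R^n$ is connected and the closed cover is finite, all the $\Gamma_c$ equal one map $\Gamma$.

Put $\Phi=\Gamma^{-1}$. Then $q=\Phi^*q'$, and $F'_{r'}=\Phi\circ F_r$ whenever the two regions meet. Within each model, distinct contexts have distinct maps. So each region of either model meets exactly one region of the other. These two regions agree up to a null set. They therefore have the same closure, and are equal by (M1).

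**Case (ii).** The map $\Gamma=F\circ(F')^{-1}$ is a piecewise affine homeomorphism. Choose a finite hyperplane arrangement on whose cells it is affine. On each open cell, $q'=\Gamma^*q$.

Consider two cells that share a facet in $\{s=0\}$, where $s$ is affine. By continuity, the two affine pieces satisfy $\Gamma_+=\Gamma_-+s\,w$ for some vector $w$. Their determinants have ratio
$$1+\nabla s\cdot(D\Gamma_-)^{-1}w.$$
This ratio is positive because $\Gamma$ is injective. Since $q'$ is continuous and $q>0$, it equals one. So $w$ is tangent to the image of the facet.

Continuity of $\nabla q'$ now gives $w\cdot\nabla q=0$ on that image. If $w\ne0$, then $q$ is constant on a segment, contrary to the assumption. Hence $\Gamma_+=\Gamma_-$. Any two cells are joined by a chain of adjacent cells, so $\Gamma$ is affine. Then (3) holds with $\Phi=\Gamma^{-1}$.

In both cases, (3) gives $(F'_s)^{-1}F'_r=F_s^{-1}F_r$ and $(F'_r)^*q'=F_r^*q$. The latter is the density of $X$ under $\mathrm{do}(R=r)$. ∎

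## C Graphs and effects

**Lemma C.1.** *Suppose $F_r$ and $F_s$ differ only in component $i$ and agree at some point. If $h$ is analytic and $h\circ F_r=h\circ F_s$, then $\partial_ih=0$.*

*Proof.* Write $F_sF_r^{-1}(\eta)=\eta+\beta(\eta)e_i$. The function $\beta$ is analytic, is not identically zero, and has a zero, which we translate to the origin. The common orientation gives $1+\kappa>0$, where $\kappa=\partial_i\beta(0)$.

Put $g=\partial_ih$. The hypothesis implies
$$\int_0^1g(\eta+t\beta(\eta)e_i)\,dt=0$$
wherever $\beta\ne0$, and hence everywhere. Suppose $g\ne0$, and let $g_0$ be its lowest nonzero homogeneous Taylor term at the origin. Taking terms of that degree gives
$$\int_0^1g_0\big(\eta+t(\nabla\beta(0)\cdot\eta)e_i\big)\,dt=0.$$
Let $Q(\eta_{-i})\eta_i^m$ be the leading term of $g_0$ as a polynomial in $\eta_i$. The coefficient of $\eta_i^m$ in the last integral is $Q\int_0^1(1+t\kappa)^mdt$. This is nonzero, a contradiction. ∎

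**Proof of Theorem 3.** (a) Let $r,s$ be neighbors that form a crossing switch of $X_i$. By (3), they are also neighbors in $M'$, where they differ in one mechanism $\sigma(i)$. For $k\ne\sigma(i)$, we have $\Phi_k\circ F_r=\Phi_k\circ F_s$, so $\partial_i\Phi_k=0$ by Lemma C.1.

Thus $D\Phi\,e_i$ is everywhere a nonzero multiple of $e_{\sigma(i)}$, and the corresponding statement holds for $\Phi^{-1}$. So $\Phi$ maps lines in direction $e_i$ onto lines in direction $e_{\sigma(i)}$. Their preimages under the maps in (3) are the response curves in question.

(b) Since $D\Phi$ is invertible, $\sigma$ is injective on $W$. For $k\notin\sigma(W)$, the function $\Phi_k$ depends only on $\eta_U$, so $F'_{k,r}$ depends only on $x_U$. It depends on $x_k$ by (M2), so $k\in U$. By counting, $\sigma$ permutes $W$, and
$$F'_{\sigma(i),r}=\Phi_{\sigma(i)}(F_{i,r},F_U)\qquad(i\in W).$$
Differentiating in $x_{\sigma(i)}$ gives, for every $r$,
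$$0<\partial_{\sigma(i)}F'_{\sigma(i),r}=(\partial_i\Phi_{\sigma(i)}\circ F_r)\;\partial_{\sigma(i)}F_{i,r}.\tag{6}$$
If $\sigma(i)\ne i$, the edge $\sigma(i)\to i$ therefore lies in every $G_r$. A nontrivial cycle of $\sigma$ would give a cycle common to all $G_r$. In case (ii), the left derivative in (6) equals one and $D\Phi$ is constant, so that cycle would be a constant cycle. Hence $\sigma$ is the identity.

This proves the formula and the statements about the graphs, and (6) gives $\partial_i\Phi_i>0$. In case (ii), it gives $\partial_i\Phi_i=1$. Since $\Phi$ and $F_U$ are then affine, $f'_i-f_i$ is affine in $x_U$.

It remains to compare interventions. The map $\Phi_U$ is a local diffeomorphism of $\mathbb R^U$, so its fibers are discrete. Also,
$$\Phi_U^{-1}(z)\times\mathbb R^W=\Phi^{-1}(\{z\}\times\mathbb R^W)$$
is connected. So $\Phi_U$ is injective.

A unit with noise $\eta$ in $M$ has noise $\Phi(\eta)$ in $M'$. Let $I\subset W$. Injectivity of $\Phi_U$ and monotonicity of the $\Phi_i$ show that, for every $r$,
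$$F_{k,r}(x)=\eta_k\ \text{ for all }k\notin I\quad\Longleftrightarrow\quad F'_{k,r}(x)=\Phi_k(\eta)\ \text{ for all }k\notin I.$$
These are the system equations that remain after intervening on $X_I$. The context equations agree away from the region boundaries.

(c) Choose $k\ne j$ for which $\partial_kF_j$ is constant. In case (i) take a non-parent of $X_j$, and in case (ii) take any $k\ne j$. For small $t\ne0$, replace each $F_{k,r}$ by
$$\frac{F_{k,r}+tF_j}{1+t\,\partial_kF_j},$$
and transform the noise in the same way. This gives an equivalent model of the same class. It is modular because $F_j$ does not switch. Along its response curves for $X_j$, the sum $F_{k,r}+tF_j$ is constant while $F_j$ varies. Along those of $M$, the function $F_{k,r}$ is constant. So the curves differ. ∎

**Proof of Corollary 4.1.** A PL mechanism that is not affine has a crossing switch. If no mechanism is affine, then $U$ is empty, and Theorem 3(b) proves sufficiency. If some mechanism is affine, Theorem 3(c) gives a different equivalent model.

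Finally, suppose there is a constant cycle. For each of its edges $j\to i$, put $F'_j=F_i/\partial_jF_i$, and keep the equations off the cycle. Permute and rescale the noises in the same way. This gives an equivalent modular PL model. It differs from $M$ by more than intercepts, because the $F_i$ are linearly independent modulo constants. ∎

## D Proof of Theorem 4

Write $F=F_{\theta^*}$. This map is bi-Lipschitz. By (4), $q$ is analytic and vanishes at infinity, so it is not constant on any segment. Constants $C$ and $c$ may change from line to line.

The first lemma shows that a singularity remains visible at high frequencies.

**Lemma D.1.** *Let $(y,s)\in\mathbb R^{n-1}\times\mathbb R$ be orthonormal affine coordinates, and let $\nu=\nabla s$. Let $h$ be an integrable vector field that equals smooth fields $h^\pm$ on the two halves $\pm s>0$ of an open box $V\times(-s_0,s_0)$. Put $\Delta=h^+-h^-$. For $\chi\in C_c^\infty(V)$, define the following integrals over $s=0$:*
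$$\alpha_0=\int\chi\,\Delta\cdot\nu,\qquad\alpha_1=\int\chi\operatorname{div}\Delta,\qquad\alpha_2=\int\chi\,\partial_s\operatorname{div}\Delta.$$
*Then, for $\lambda\ge1$ and $j=0,1,2$,*
$$|\alpha_j|\lambda^{-j}\le C\sup_{\lambda\le|\xi|\le3\lambda}|\xi\cdot\hat h(\xi)|+C_h\lambda^{-3}.$$
*On a finite-dimensional space of such fields, one can take $C_h\le C\|h\|$.*

*Proof.* Choose a Schwartz function $g$ on $\mathbb R$, with Fourier transform supported in $1\le|t|\le2$, such that
$$\Big(g(0),\ \int_0^\infty g,\ \int_0^\infty sg\Big)$$
has a one in position $j$ and zeros elsewhere, counting positions from zero. This is possible because, on that band, the three functionals are given by nonzero multiples of $1$, $1/t$ and $1/t^2$. These are linearly independent. All moments of $g$ over $\mathbb R$ vanish.

Put $\psi=\chi(y)g(\lambda s)$ and $J=-\int h\cdot\nabla\psi$. Parseval's formula gives
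$$|J|\le C\int|\xi\cdot\hat h(\xi)|\,|\hat\psi(-\xi)|\,d\xi.$$
The $L^1$ norm of $\hat\psi$ does not depend on $\lambda$, and its support has $\lambda\le|\xi_s|\le2\lambda$. The part with $|\xi_y|\le\lambda$ lies in the stated annulus. The rest contributes $O(\|h\|_1\lambda^{-3})$, because $\hat\chi$ decays rapidly.

To compute $J$, multiply $\psi$ by a cutoff in $s$ that is supported in $(-s_0,s_0)$ and equals one near zero. This changes $J$ by $O(\lambda^{-3})$. On the box, write $h=h^-+\mathbb 1_{s>0}\Delta$ and integrate by parts. The smooth part contributes $O(\lambda^{-3})$, because the moments of $g$ vanish. Taylor expansion of the other part gives
$$J=\alpha_0\,g(0)+\frac{\alpha_1}{\lambda}\int_0^\infty g+\frac{\alpha_2}{\lambda^2}\int_0^\infty sg+O(\lambda^{-3})=\alpha_j\lambda^{-j}+O(\lambda^{-3}).$$
All error constants are bounded by seminorms of $h$, which proves the last assertion. ∎

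Let $v=(\dot B,(\dot\ell_k)_k)$ be a parameter direction obeying the zero constraints of Section 4.1. Define
$$\dot F_v(x)=-\dot Bx-\sum_kc_k\operatorname{sgn}(\ell_k(x))\,\dot\ell_k(x)\,e_{i(k)},\qquad u_v=\dot F_v\circ F^{-1},\qquad h_v=q\,u_v.$$
The next lemma shows that every nonzero direction makes the residuals rough.

**Lemma D.2.** *There are $c,\lambda_0>0$ such that, for all $v$ and all $\lambda\ge\lambda_0$,*
$$\sup_{\lambda\le|\xi|\le3\lambda}|\xi\cdot\hat h_v(\xi)|\ge c\,|v|\,\lambda^{-2}.$$

*Proof.* The field $u_v$ is affine on the image of each cell of the arrangement $\{\ell_k=0\}$. For each facet, choose a small box around a relative interior point of its image. We first show that $v=0$ if all the functionals $\alpha_j$ of Lemma D.1 vanish on $h_v$, for all these boxes and all $\chi$.

Take a facet in $\{\ell_k=0\}$, and put $i=i(k)$. Let $\Pi=\{s=0\}$ be the hyperplane containing its image. Let $d$ be the difference of the two affine pieces of $u_v$, and let $\kappa=\operatorname{div}d$, a constant. On $\Pi$ we have $d=b\,e_i$ for an affine function $b$. On the image of the facet, $b=\pm2\dot\ell_k\circ F^{-1}$.

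The vanishing of the functionals gives
$$d\cdot\nu=0,\qquad d\cdot\nabla q+\kappa q=0,\qquad\partial_s(d\cdot\nabla q+\kappa q)=0\tag{7}$$
on an open part of $\Pi$. By analyticity, these equations hold on all of $\Pi$.

Suppose $b\not\equiv0$. The first equation makes $e_i$ tangent to $\Pi$. Choose a line in $\Pi$ with direction $e_i$ on which $b\not\equiv0$. Along this line, $b\,\partial_iq+\kappa q=0$. Evaluating at a maximum of $q$ on the line gives $\kappa=0$. Then $q$ is constant on the line, which is impossible.

So $b\equiv0$. It follows that $\dot\ell_k=t_k\ell_k$ for a scalar $t_k$, and that $d=s\,w$ for a vector $w$. The second equation of (7) gives $\kappa=w\cdot\nu=0$. The third then gives $w\cdot\nabla q=0$ on $\Pi$. Hence $w=0$.

Thus adjacent pieces of $u_v$ agree, and $\dot F_v=LF+m$ for a matrix $L$ and a vector $m$. The functions $|\ell_k|$ are linearly independent modulo affine functions. Comparing their coefficients gives $Le_{i(k)}=t_ke_{i(k)}$. For $i\in W$, it follows that
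$$\dot F_{v,i}=L_{ii}F_i+\sum_{j\in U}L_{ij}x_j+m_i.$$
The left side does not involve $x_i$, so $L_{ii}=0$. Therefore all $t_k$ vanish. Each row of $\dot B$ is then supported on $U$, and vanishes by the normalization. So $v=0$.

The space of directions is finite-dimensional. Hence finitely many of the functionals already satisfy $|v|\le C\max|\alpha_j|$. Lemma D.1 now gives
$$|v|\le C\lambda^2\sup_{\lambda\le|\xi|\le3\lambda}|\xi\cdot\hat h_v(\xi)|+C|v|/\lambda.$$
For large $\lambda$, the last term can be absorbed into the left side. ∎

**Proof of Theorem 4.** Let $\varphi_\theta$ be the characteristic function of $F_\theta(X)$ under the exact model. Define $S$ like $S_N$, with $\varphi_\theta$ in place of $\varphi_{N,\theta}$. Then $S$ is continuous, and $S(\theta^*)=0$.

*(i) Concentration.* The functions $x\mapsto e^{\mathrm i\xi\cdot F_\theta(x)}/(1+|\xi|)$ are uniformly Lipschitz. Their means under the model and under the sampling distribution therefore differ by at most $C\omega$.

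Frequencies with $|\xi|>N$ contribute at most $1/N$ to either score. Cover $\Theta\times\{|\xi|\le N\}$ by a net of mesh $N^{-3}$ with $N^{O(1)}$ points. Hoeffding's inequality bounds the sampling error on the net by $C\sqrt{\log N/N}$, with probability at least $1-C/N$. By Markov's inequality, the sample mean of $|X|$ is at most $N$ with probability at least $1-C/N$. On that event, $\varphi_{N,\theta}(\xi)$ and its expectation are $CN^2$-Lipschitz in $(\theta,\xi)$ on this set.

Thus $\sup_\Theta|S_N-S|\le C\delta$ with probability at least $1-C/N$. On this event, $S(\hat\theta)\le C\delta$.

*(ii) Consistency.* Suppose $S(\theta)=0$. Then $\varphi_\theta$ decays exponentially, so $F_\theta(X)$ has a smooth density. This density is positive, because almost everywhere it is the pullback of $q$ by a piecewise affine homeomorphism. So $\theta$ defines an equivalent modular PL model.

By Theorem 3(b), its equations in $U$ are affine, and those in $W$ differ from the true ones by affine functions of $x_U$. The terms $c_k|\ell_k|$ therefore agree. The normalization then gives the same $B$. So $\theta$ equals $\theta^*$ up to the order and signs of the $\ell_k$.

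By compactness, if $\delta_0$ is small, then $\hat\theta$ lies in any prescribed neighborhood of one of these finitely many representatives. Relabel so that this representative is $\theta^*$. Put $v=\hat\theta-\theta^*$ and $\varepsilon=|v|$.

*(iii) Linearization.* For real $z$ and $z'$,
$$\big||z+z'|-|z|-\operatorname{sgn}(z)z'\big|\le2|z'|\,\mathbb 1\{|z|\le|z'|\}.$$
Also, $p(x)\le C(1+|x|)^{-n-3}$ by (4). Integrating first in the direction normal to $\{\ell_k=0\}$ gives, for small $\varepsilon$,
$$\mathbb E\big[(1+|X|)\,\mathbb 1\{|\ell_k(X)|\le C\varepsilon(1+|X|)\}\big]\le C'\varepsilon.$$
With $\hat\theta$ held fixed and $X$ drawn from the exact model, it follows that
$$\mathbb E|F_{\hat\theta}(X)-F(X)-\dot F_v(X)|\le C\varepsilon^2,\qquad\mathbb E|F_{\hat\theta}(X)-F(X)|^2\le C\varepsilon^2.$$
Expanding the exponential yields
$$|\varphi_{\hat\theta}(\xi)-\hat q(\xi)-\mathrm i\,\xi\cdot\hat h_v(\xi)|\le C|\xi|^2\varepsilon^2\qquad(|\xi|\ge1).$$

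*(iv) The rate.* Combine the last bound with (4), step (i) and Lemma D.2. For all $\lambda\ge\lambda_0$,
$$c\,\varepsilon\lambda^{-2}\le C\big(e^{-\gamma\lambda}+\lambda\delta+\lambda^2\varepsilon^2\big).$$
If $\varepsilon\le\delta$, there is nothing to prove. Otherwise take $\lambda=(2/\gamma)\log(1/\varepsilon)$, so that $e^{-\gamma\lambda}=\varepsilon^2$. By step (ii), we may assume $\varepsilon$ is so small that $\lambda\ge\lambda_0$ and the first and third terms together are at most half the left side. Then
$$\varepsilon\le C\delta\log^3(1/\varepsilon)\le C\delta\log^3(1/\delta).\qquad∎$$
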